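# A Direct Proof of the Search Bound for Generalized Column Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the weighted heuristic search of Shah et al. (2018), which approximates a matrix using some of its columns together with some unrestricted vectors. We prove its suboptimality bound by comparing the returned node with one other node of the fringe. The proof takes two paragraphs, includes termination, and uses no auxiliary lemmas. It covers every nonnegative weight, every tie-breaking rule, and every nonnegative error function for which the minima in the problem exist.

## 1 Introduction

A matrix can be summarized by a few of its own columns, as in the Column Subset Selection Problem (CSSP), or by a few arbitrary vectors, as in Principal Component Analysis (PCA). The double low-rank representation (**DLRR**) of (Shah et al. 2018) uses both:

$$X \approx SA_1 + VA_2 \tag{1}$$

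The matrix $S$ holds $r_1$ columns of $X$, the matrix $V$ holds $r_2$ arbitrary vectors, and $A_1, A_2$ hold coefficients. We treat a selection $S \subset X$ as a set of column positions and write $|\cdot|$ for the number of columns. We assume $0 \le r_1 \le |X|$ and $r_2 \ge 0$. For a real-valued error function $\Theta$, the errors of interest are:

$$\boxed{\begin{aligned}
E(S,r) &= \min_{A_1,V,A_2} \Theta(X - SA_1 - VA_2) \quad \text{subject to } |V| = r\\
E_{\text{PCA}}(X,r_2) &= E(\emptyset, r_2)\\
e^* &= \min_{S} E(S,r_2) \quad \text{subject to } S \subset X,\ |S| = r_1
\end{aligned}} \tag{2}$$

As in the original formulation, these minima are assumed to exist. The function $\Theta$ need not be a norm.

Heuristic search was applied to the CSSP in (Arai, Maung, and Schweitzer 2015), and a weighted version followed in (Arai et al. 2016). The main theorem of (Shah et al. 2018) says that a search with weight $\epsilon$ finds a DLRR whose error is at most $e^* + \epsilon E_{\text{PCA}}(X,r_2)$. Its proof was deferred, and the method was developed in full in (He et al. 2019). We give a direct proof in Section 2 and compare it with earlier arguments in Section 3.

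## 2 The algorithm

The nodes of the search are the selections of at most $r_1$ columns. A child of a node is obtained by adding one column. Fig 1 restates the algorithm of (Shah et al. 2018), with fringe $L$ and closed list $C$. A node is *expanded* when Lines 4 and 5 are applied to it.

```
   Input: X, r1, r2, and a heuristic function f'.
   Start with L = {empty selection} and with C empty.
1  while L is nonempty do
2      Remove from L a node S that minimizes f'.
3      if |S| = r1 then return S.
4      Add S to C.
5      Add to L each child of S that is in neither L nor C.
6  end
```

Figure 1: The search algorithm. Ties in Line 2 may be broken in any way.

### 2.1 Heuristic functions

Two functions guide the search. The function $f$ allows an extra unrestricted vector for each column still to be selected, and the function $g$ does not:

$$f(S) = E(S,\ r_1 + r_2 - |S|), \qquad g(S) = E(S,\ r_2) \tag{3}$$

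A returned selection $S^{**}$ is completed to a DLRR by matrices $A_1^{**}, V^{**}, A_2^{**}$ that attain $g(S^{**})$. Its error is therefore

$$e^{**} = \Theta(X - S^{**}A_1^{**} - V^{**}A_2^{**}) = g(S^{**}).$$

**Theorem:** Suppose the minima in (2) exist, and let $f' = f + \epsilon g$ with $\epsilon \ge 0$. Then the algorithm in Fig 1 returns a selection $S^{**}$ of $r_1$ columns, and

$$(1+\epsilon)\,e^{**} \le e^* + \epsilon E_{\text{PCA}}(X,r_2). \tag{4}$$

In particular, if $\Theta \ge 0$ then the bound of (Shah et al. 2018) holds:

$$e^{**} \le e^* + \epsilon E_{\text{PCA}}(X,r_2). \tag{5}$$

**Proof:** Let $S^*A_1^* + V^*A_2^*$ be an optimal DLRR. Whenever Line 1 is reached, let $T$ be a largest subset of $S^*$ that has entered $L$ so far (the empty set entered at the start). If $T$ had been expanded, then $|T| < r_1$, and by Line 5 a larger subset of $S^*$ would have entered $L$. So $T$ is still in $L$. The loop thus never ends with an empty fringe, and since each of the finitely many nodes enters $L$ at most once, some $S^{**}$ is returned.

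In the last iteration $S^{**}$ is picked while $T$ is available, so

$$(1+\epsilon)\,e^{**} \;=\; f'(S^{**}) \;\le\; f(T) + \epsilon g(T) \;\le\; e^* + \epsilon E_{\text{PCA}}(X,r_2).$$

The equality is (3) with $|S^{**}| = r_1$. The last inequality comes from two substitutions. In the minimum defining $f(T)$, take $V = (S^* \setminus T,\ V^*)$, which has $r_1 + r_2 - |T|$ columns and together with $T$ reproduces the optimal DLRR. In the minimum defining $g(T)$, take $A_1 = 0$, which leaves the minimum defining $E_{\text{PCA}}(X,r_2)$. ∎

### 2.2 Scope of the bound

The following remarks are not needed for the proof.

**Optimal search.** Taking $\epsilon = 0$ shows that the search with $f' = f$ is optimal.

**The assumptions.** Nonnegativity is used only to drop $\epsilon e^{**}$ in passing from (4) to (5). Some sign condition is implicit in the original statement, because (5) fails for $\Theta \equiv -1$ and $\epsilon > 0$. Attainment of the minima is inessential. Each substitution shows that one set of approximating matrices contains another, so (4) also holds for finite infima, with $e^{**}$ read as $g(S^{**})$.

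**Sharpness.** For general $\Theta$, inequality (4) is the best bound in terms of $e^*$, $E_{\text{PCA}}$ and $\epsilon$. Let $\epsilon > 0$ and $0 \le a < c$, and choose any $b$ with $a < b < (a+\epsilon c)/(1+\epsilon)$. Take $X = (x_1,x_2,x_3) = I_3$, $r_1 = 2$ and $r_2 = 0$. Let $\Theta$ equal $a$ at $\mathrm{diag}(0,0,1)$, $b$ at $\mathrm{diag}(1,1,0)$, and $c$ elsewhere.

Then $e^* = a$ and $E_{\text{PCA}}(X,0) = c$. The nodes $\{x_1\}$ and $\{x_2\}$ have $f' = a + \epsilon c$. No plane through $x_3$ and the origin contains both $x_1$ and $x_2$, so every node containing $x_3$ has $f = g = b$, and hence the smaller value $f' = (1+\epsilon)b$. The search expands the root and $\{x_3\}$, and then returns the error $b$. This can be arbitrarily close to the limit set by (4). We make no sharpness claim for norms.

## 3 Comparison with Earlier Proofs

The closest earlier proof that we know is in (He et al. 2019). Related guarantees appear in (Arai et al. 2016) and, for selection from a separate dictionary, in (Wan and Schweitzer 2021). Our account of the proof of He et al. is from memory and has not been checked against the printed text. In the present notation it has five steps:

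1. The best error reachable from a node lies between $f$ and $g$, with equality at nodes of size $r_1$.
2. The function $f$ is nondecreasing along every path.
3. The function $g$ is nonincreasing along every path.
4. If the bound fails, then every node on a path to $S^*$ has a smaller $f'$ value than $S^{**}$.
5. That path always meets the fringe, so all its nodes are picked before $S^{**}$, a contradiction.

As we recall, their bound already retains the term $\epsilon e^{**}$, so we do not claim the strengthening (4) as new.

The proof in Section 2 has no path, no assumption that the bound fails, and no function for the best reachable error. In place of the general statements 1–3 it makes two substitutions at the single node $T$. In place of the ordering argument in 4 and 5 it uses the minimality in Line 2 once, at the last iteration.

The proof therefore needs less from the algorithm. It remains valid if the expanded nodes are chosen arbitrarily, as long as the returned node minimizes $f'$ over the fringe. It also remains valid if $f'$ is replaced, at nodes with fewer than $r_1$ columns, by any underestimate, whether monotone or not.

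The underlying ideas are classical. Finding a fringe node on the way to the optimum, and comparing it with the returned node, is the method of (Hart, Nilsson, and Raphael 1968). Our choice of $T$ is the form that their argument takes for subsets. That a bounded overestimate costs only an additive error goes back to (Harris 1974), and general evaluation functions are analyzed in (Dechter and Pearl 1985). The two substitutions are the reasons behind the inequalities of step 1, which are stated in (Shah et al. 2018). None of these results is assumed above. Our contribution is a shorter and more direct derivation of a theorem whose earlier proof was already elementary.
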